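# Optimal Convex Regularization for Polar Clustering: Exact Sample Thresholds in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best convex regularizer for federated linear regression with polar clustering. Among $p$ features, $J$ are personalized, and for each of these a fraction $\alpha$ of the clients sits at either extreme value. For Gaussian designs and many clients, we find an explicit constant $\chi^*$ such that convex recovery is possible with slightly more than $\chi^*J$ samples per client and impossible with slightly fewer. The same constant gives the least worst-case prediction error of stable, convexly regularized least squares. The lower bounds cover every convex penalty on the coefficient matrix, with no symmetry or decomposability assumption. The group range penalty attains the optimum whenever $\alpha\ge0.435$ or $J/p\to1$. In general the optimum is attained by the range plus a clipped normal-score statistic. For balanced two-level coefficients with $J=o(p)$, the range needs about $0.772J$ samples per client, the centered group lasso at least $2J$, and convex pairwise fusion at least $\frac12J\log(p/J)$.

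## I. Introduction

Suppose that $m$ clients each observe $n$ samples from a linear model,
$$y_k=X_kb_k^*+\epsilon_k\quad(1\le k\le m),\qquad B^*=[b_1^*,\dots,b_m^*]=[\beta_1^*,\dots,\beta_p^*]^T .$$
A constant row of $B^*$ is a *shared* parameter, and at most $J$ rows are *personalized*. She, Hu and Sun [1] proposed to penalize the sum of the row ranges $\mathcal R(\beta_j)=\max_k\beta_{jk}-\min_k\beta_{jk}$. The penalty favors *polar clustering*, in which many clients share the largest or the smallest value of a row. When the polar clusters have size proportional to $m$ and a regularity condition holds, they bound the prediction error by a multiple of
$$\sigma^2(Jm+p+J\log p),\tag{1}$$
and they give an essentially matching minimax lower bound.

This rate does not say whether the range is the right penalty. Least squares with known shared parameters has error $\sigma^2Jm$, and group-lasso theory gives the order $Jm+J\log p$ without using clusters [2]. So (1) leaves open what polar clustering gains, whether interior clusters could gain more, and whether another convex penalty would do better. We answer these questions for Gaussian designs, in the regime where $Jm$ dominates (1).

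1. <u>The exact optimum.</u> An explicit number $\chi^*J$ is the smallest per-client sample size at which any convex regularizer recovers $B^*$. The best prediction error among stable convex estimators is $\sigma^2\chi^*Jm$.
2. <u>Optimality of the range.</u> The range attains both values when the polar clusters are large or almost all features are personalized. We characterize when it falls short and identify the missing term.
3. <u>Fewer samples than parameters.</u> One can have $\chi^*<1$ even for $p\gg J$. Recovery then succeeds although $J$ unrestricted coefficients per client would not be identifiable.
4. <u>Interior clusters.</u> However many clusters a row has, convex regularization saves at most the size of the largest one.

For a single regression, the threshold $p/2$ for binary vectors is classical [3], [4], and particular relaxations for larger alphabets are analyzed in [5], [6]. Negahban and Wainwright [7] found the support-recovery transition of $\ell_1/\ell_\infty$ regularization for two tasks. The closest result on whole classes of penalties is that of Celentano and Montanari [8]. They bound from below the estimation error of permutation-symmetric convex penalties in one regression with $n\asymp p$, under a width condition when $n\le p$. Tan, Yang and Rush [9] treat separable penalties under rotationally invariant designs. Hu and Lu [10] optimize sorted-$\ell_1$ weights for a known signal law, and [11] compares regularizers through restricted isometry guarantees. Here the design is block diagonal with a growing number of blocks, $n/p$ may vanish, competing penalties are arbitrary, and the minimax problem is solved explicitly.

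The upper bound follows the subdifferential approach of [12]–[15]. The main new step is the lower bound. We resample $B^*$ in a way that preserves its law but drifts in a prescribed direction, and show that no convex function can rule out this drift.

Section II constructs the penalty and Section III specifies the model. Section IV contains the main theorems, Section V treats computation, and Section VI concludes. Supporting proofs are in the Appendix.

*Notations.* The columns of matrices $H,U,G,S$ are $h_k,u_k,g_k,s_k$, and $\|\cdot\|$ is the Euclidean norm. The norms $\|H\|_{\max}=\max_k\|h_k\|$ and $\|H\|_{\rm sum}=\sum_k\|h_k\|$ are dual to each other. We write $f'(B;H)$ for the one-sided directional derivative, and $[t]_c$ for $t$ clipped to $[-c,c]$. The variables $g,\gamma$ are independent standard normals, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. Put $\Psi(t)=\mathbb E(g-t)_+$ and define $z_a$ by $\bar\Phi(z_a)=a$. "W.h.p." means with probability tending to one. Random $o(\cdot)$ terms hold w.h.p., uniformly in $k$. Constants do not depend on $n,p,m,J,\sigma$.

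## II. Range and Normal Scores: A Family of Seminorms

Fix a polar fraction $\alpha\in(0,1/2]$ and a personalized fraction $\rho\in[0,1]$, and let $\bar\rho=1-\rho$. Let $\bar c>0$ solve $\Psi(\bar c)=\alpha\Psi(0)$. For $c\in[0,\bar c]$ define $v\ge0$, $\ell$ and $q$ by
$$\alpha\Psi(-\bar\rho v)=\Psi(c+\rho v)=\ell,\qquad q=\int_0^1\bar\Phi(c+\rho vs)\,ds.\tag{2}$$
The function $\alpha\Psi(-\bar\rho v)-\Psi(c+\rho v)$ is strictly increasing in $v$, nonpositive at $0$ and eventually positive. Hence $v$ is unique, is continuous in $c$, and vanishes only at $\bar c$.

Since $\Psi'=-\bar\Phi$, we have $\ell=\Psi(c)-\rho vq$. The following two conditions are therefore equivalent:
$$vq\le\Psi(c),\qquad \bar\rho vq\le\ell.\tag{3}$$
They hold strictly at $\bar c$. Let $c^*<\bar c$ be the **smallest** $c\ge0$ at which they hold. If $c^*>0$, they are equalities at $c^*$, and then $\ell>\alpha\bar\rho v$ gives $\bar\rho>0$ and $q>\alpha$. As $q\le\bar\Phi(c)$, we have $c^*\le z_\alpha$ in all cases.

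For $\beta\in\mathbb R^m$ with ordered entries $\beta_{(1)}\le\dots\le\beta_{(m)}$, define
$$\Omega_c(\beta)=m\ell\,\mathcal R(\beta)+\sum_{i=1}^m w_i\beta_{(i)},\qquad w_i=\bar\rho\Big[\Phi^{-1}\Big(\frac i{m+1}\Big)\Big]_c .\tag{4}$$
The weights are nondecreasing and antisymmetric. So the sum is the maximum of $\sum_kw_{\pi(k)}\beta_k$ over permutations $\pi$, and $\Omega_c$ is a seminorm. In particular, $\Omega_0$ is a multiple of the range. Normal quantiles also appear as weights in SLOPE [16], where they act on magnitudes across features.

The performance of $\Omega_c$ is governed by
$$\chi(c)=1-2\alpha\Phi(\bar\rho v)+\bar\rho\Big\{2\Phi(c)-1+2v\int_0^1\varphi(c+\rho vs)\,ds\Big\},\qquad \chi^*=\chi(c^*),\quad\chi_{\mathcal R}=\chi(0).\tag{5}$$
This number is the mean square of the noise that the subgradients of $\Omega_c$ fail to absorb. With $\omega$ an independent uniform variable on $[0,1]$, the residuals on personalized and shared rows are described by
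$$\begin{aligned}r&=1\{\gamma>z_\alpha\}(\bar\rho v+g)_+-1\{\gamma<-z_\alpha\}(\bar\rho v-g)_+,\\ h_{\rm p}&=g-r-\bar\rho[\gamma]_c,\\ h_{\rm s}&=\mathbb E\big\{[g]_c+v\operatorname{sgn}(g)1\{|g|>c+\rho v\omega\}\,\big|\,g\big\}.\end{aligned}\tag{6}$$
Note that $\mathbb E|r|=2\ell$, $|h_{\rm s}|\le c+v$, and
$$g-\rho h_{\rm s}=\bar\rho[g]_c+\operatorname{sgn}(g)(|g|-c-\rho v)_+ .\tag{7}$$

**Lemma 1.** *For $c\in\{0,c^*\}$,*
$$\mathbb E[gh_{\rm p}]+\bar\rho\,\mathbb E[gh_{\rm s}]=\mathbb Eh_{\rm p}^2+\rho\bar\rho\,\mathbb Eh_{\rm s}^2=\chi(c).$$

**Theorem 2.**

*(i) $\chi^*\le\chi_{\mathcal R}$, with equality if and only if $c^*=0$.*

*(ii) If $\rho=1$, then $c^*=0$ and $\chi^*=1-\alpha$. For every $\rho$, we have $c^*=0$ when*
$$\alpha\ge\alpha_0:=\Psi(0)/\Psi(-2\Psi(0))=0.434\ldots$$
*For $\rho=0$ this condition is also necessary.*

*(iii) $\chi^*\le2-\rho-\alpha$.*

Table I gives rounded values of (5). Its last column is the lower bound for the centered group lasso from Theorem 11.

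**Table I. Samples per client, in units of $J$.**

| $\rho$ | $\alpha$ | optimum $\chi^*$ | range $\chi_{\mathcal R}$ | centered group lasso |
|---|---|---|---|---|
| 1 | any | $1-\alpha$ | $1-\alpha$ | 1 |
| 0.5 | 0.5 | 0.609 | 0.609 | 1.5 |
| 0 | 0.5 | 0.772 | 0.772 | 2 |
| 0 | 0.25 | 1.46 | 1.78 | 2 |
| 0 | 0.1 | 1.81 | 3.98 | 2 |

## III. Federated Learning with Polar Coefficients

The designs $X_k\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,1)$ entries, and $\epsilon_k\sim\mathcal N(0,\sigma^2I)$. All of these are independent of each other and of $B^*$. Write $\mathcal XB=[X_1b_1,\dots,X_mb_m]$ and $Y=\mathcal XB^*+\mathcal E$.

**Definition III.1.** A compactly supported law on $\mathbb R$ is *$\alpha$-polar* if the minimum and the maximum of its support each have mass at least $\alpha$. The class $\mathcal P(\alpha,J)$ consists of the laws of matrices $B^*$ with independent entries $B^*_{jk}\sim\nu_j$, where every $\nu_j$ is $\alpha$-polar and all but at most $J$ of them are point masses.

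Thus clients are sampled from a population. Locations, scales and intermediate values are arbitrary and may differ between features. No gap between clusters is assumed. All limits are taken along sequences with
$$J/p\to\rho,\qquad p=o(Jm),\qquad\log p=o(m),\qquad\log m=o(J).\tag{8}$$
The two middle conditions say that $Jm$ dominates (1). The last allows a union bound over clients. Together they force $m,J\to\infty$.

A *regularizer* is a proper, lower semicontinuous convex function $f:\mathbb R^{p\times m}\to(-\infty,\infty]$ chosen before the data are seen. We study the programs
$$\min_B f(B)\ \text{ subject to }\ \mathcal XB=\mathcal XB^*,\tag{9}$$
$$\min_B\ \tfrac12\|Y-\mathcal XB\|_F^2+\lambda f(B).\tag{10}$$

Both sides of the analysis use a blockwise form of Gordon's inequality [17]. The underlying pair of processes appears in [18], [19]. The version below avoids a factor $2^m$ in the probability. From now on, $G\in\mathbb R^{p\times m}$ and $e_1,\dots,e_m\in\mathbb R^n$ are standard Gaussian and independent of each other and of the model.

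**Lemma 3.** *Let $\mathcal H\subset\mathbb R^{p\times m}$ and $\mathcal U\subset\mathbb R^{n\times m}$ be nonempty and compact, and let $F$ be continuous. Put $\mathsf P(H,U)=\langle U,\mathcal XH\rangle+F(H,U)$ and*
$$\mathsf A(H,U)=\sum_k\Big\{\|u_k\|g_k^Th_k+\|h_k\|e_k^Tu_k-2\sqrt{\log m}\,\|u_k\|\|h_k\|\Big\}+F(H,U).$$
*Then for every $t$,*
$$\mathbb P\big(\min_{\mathcal H}\max_{\mathcal U}\mathsf P\ge t\big)\ge\mathbb P\big(\min_{\mathcal H}\max_{\mathcal U}\mathsf A\ge t\big)-1/m.$$
*The same holds with $\min_{\mathcal U}\max_{\mathcal H}$ on both sides.*

We always apply the lemma conditionally on $(B^*,\mathcal E)$.

For $\sigma>0$ and $n\ge2$, the singular values of all the $n\times2$ Gaussian matrices $[\epsilon_k/\sigma,e_k]$ are w.h.p. $\sqrt n+O(\sqrt{\log m})$. The polar decomposition therefore gives orthonormal pairs $o_k,o_k'$ with
$$\|\epsilon_k/\sigma-\sqrt n\,o_k\|+\|e_k-\sqrt n\,o_k'\|=o(\sqrt J).\tag{11}$$

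## IV. Main Results on Optimal Convex Regularization

### A. Recovery and Statistical Error

**Theorem 4.** *Let $c\in\{0,c^*\}$, $\chi=\chi(c)$ and $f(B)=\sum_j\Omega_c(\beta_j)$. Fix $\varepsilon>0$ and suppose $n\ge(1+\varepsilon)\chi J$. The following hold w.h.p., uniformly over $\mathcal P(\alpha,J)$.*

*(i) $B^*$ is the unique solution of (9).*

*(ii) For $\sigma>0$ and $\lambda=\sigma\sqrt{n-\chi J}$, every solution $\hat B$ of (10) satisfies*
$$\|\mathcal X(\hat B-B^*)\|_F^2\le(1+\varepsilon)\sigma^2\chi Jm,\qquad\frac1m\sum_k\|\hat b_k-b_k^*\|\le C\sigma\sqrt{J/n}.$$

*Remark 1* (**Tuning**). For the range with $\rho=0$, the total penalty is $\sigma m\sqrt{(n-\chi J)/(2\pi)}\,\sum_j\mathcal R(\beta_j)$. After the designs are rescaled by $\sqrt n$, this has the order $\sigma m$ found in [1], now with its constant. The theorem needs no regularity condition.

*Proof.* We use the following fact, proved in the Appendix.

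**Lemma 5.** *W.h.p., uniformly over $\mathcal P(\alpha,J)$, some $S\in\partial f(B^*)$ satisfies $\|G-S\|_{\max}\le\sqrt{\chi J}+o(\sqrt J)$.*

Part (i) does not involve the noise, so we may assume $\sigma>0$. Let $\theta_0=\arcsin\sqrt{\chi J/n}$, so that $\lambda=\sigma\sqrt n\cos\theta_0$, and let $\theta=\theta_0+\delta\sqrt{J/n}$. There is $\kappa_0>0$ with $\cos\theta\ge2\kappa_0$ for all small $\delta>0$. Hence
$$\sqrt n\sin\theta\ge(\sqrt\chi+2\kappa_0\delta)\sqrt J.$$

Define
$$\mathcal U=\big\{U:\ \|u_k\|=\lambda,\ \|u_k-\epsilon_k\|\le\sigma(\sqrt\chi+2\delta)\sqrt J\ \text{ for all }k\big\},$$
and consider $u_k=\lambda(\cos\theta\,o_k+\sin\theta\,o_k')$. With $\theta_0$ in place of $\theta$, this vector is at distance $\sigma\sqrt{\chi J}$ from $\sigma\sqrt n\,o_k$. Changing the angle moves it by at most $\sigma\delta\sqrt J$. By (11), w.h.p. $U\in\mathcal U$ and $e_k^Tu_k\ge\lambda(\sqrt n\sin\theta-o(\sqrt J))$.

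Apply Lemma 3 to $-\mathcal X$ and $-G$, with $\mathcal H=\{\|H\|_{\rm sum}=1\}$ and $F=\lambda f'(B^*;H)$. Since $f'(B^*;H)\ge\langle S,H\rangle$, the matrix $U$ above gives, w.h.p. for all $H\in\mathcal H$,
$$\mathsf A(H,U)\ge\lambda\sum_k\|h_k\|\big(\sqrt n\sin\theta-\|g_k-s_k\|-o(\sqrt J)\big)\ge\kappa_0\delta\lambda\sqrt J.$$
By Lemma 3 and homogeneity, w.h.p. every $H$ admits $U\in\mathcal U$ with
$$\lambda f'(B^*;H)\ge\langle U,\mathcal XH\rangle+\kappa_0\delta\lambda\sqrt J\,\|H\|_{\rm sum}.\tag{12}$$
If $\mathcal XH=0$ and $H\ne0$, then $f'(B^*;H)>0$. This proves (i).

For (ii), let $H=\hat B-B^*$. The optimality condition and the monotonicity of $\partial f$ give $\langle\mathcal E-\mathcal XH,\mathcal XH\rangle\ge\lambda f'(B^*;H)$. Together with (12),
$$\|\mathcal XH\|_F^2+\kappa_0\delta\lambda\sqrt J\,\|H\|_{\rm sum}\le\langle\mathcal E-U,\mathcal XH\rangle\le\sigma(\sqrt\chi+2\delta)\sqrt{Jm}\,\|\mathcal XH\|_F.$$
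Both bounds follow by fixing a small $\delta$ and using $\lambda\ge2\kappa_0\sigma\sqrt n$. ∎

### B. A Barrier for All Convex Regularizers

For a law $\nu$ on $[-1,1]$, let $\Pi_\nu$ be the law of the matrix
$$B^*_{jk}=I_j\xi_{jk},\qquad \xi_{jk}\sim\nu,\quad I_j\sim{\rm Bernoulli}(\rho_1),\quad\rho_1=(J-J^{2/3})/p,$$
with all variables independent. W.h.p. $\sum_jI_j\le J$, and then $\|B^*\|_{\max}\le\sqrt J$. A coefficient error of order $\sqrt J$ is therefore as large as the signal.

**Definition IV.1.** The law $\nu$ *has barrier* $\chi_0>0$ if for every $\chi\in(0,\chi_0)$ there is $\kappa>0$ with the following property. Call $\hat B$ *accurate* if $\|\hat B-B^*\|_{\max}\le\kappa\sqrt J$. Then for every sequence of regularizers $f$, w.h.p. under $\Pi_\nu$:

(i) If $n\le\chi J$, then for every accurate $\hat B$ with $\|\mathcal X(\hat B-B^*)\|_{\max}\le\kappa J$ there is $\tilde B$ with
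$$\mathcal X\tilde B=\mathcal X\hat B,\qquad f(\tilde B)\le f(\hat B),\qquad\min_k\|\tilde b_k-b_k^*\|>\kappa\sqrt J.$$

(ii) If $n\ge\chi_0J$ and $0<\sigma^2=o(J)$, then every accurate $\hat B$ that minimizes $\|Y-\mathcal XB\|_F$ over $\{B:f(B)\le f(\hat B)\}$ satisfies
$$\|\mathcal X(\hat B-B^*)\|_F^2\ge\sigma^2\chi Jm.$$

**Theorem 6.**

*(a) For every $\chi_0\in(0,\chi^*)$, some $\alpha$-polar law has barrier $\chi_0$.*

*(b) Every law on $[-1,1]$ whose atoms have mass at most $\mu<1$ has barrier $1-\mu$.*

Call an estimator *stable* if $\|\hat B-B^*\|_{\max}\le R$ w.h.p., uniformly over $\mathcal P(\alpha,J)$, for some finite $R=R(n,p,m,J,\sigma)$. The estimators of Theorem 4 are stable.

**Corollary 7.** *Fix $\varepsilon>0$ and any sequence of regularizers.*

*(i) If $n\le(1-\varepsilon)\chi^*J$, then along some sequence in $\mathcal P(\alpha,J)$, w.h.p. $B^*$ is not the unique solution of (9).*

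*(ii) Let $n\ge\chi^*J$ and $\sigma>0$. Let $\hat B$ be a stable solution of (10), where $\lambda>0$ may depend on the data. Then along some sequence in $\mathcal P(\alpha,J)$, w.h.p.*
$$\|\mathcal X(\hat B-B^*)\|_F^2\ge(1-\varepsilon)\sigma^2\chi^*Jm.$$

Theorem 4 and Corollary 7 match. Thus $\Omega_{c^*}$ is an optimal convex penalty in both senses, and so is the range whenever $c^*=0$.

*Remark 2* (**Scope of the Barrier**). The regularizer may know $\nu$, $J$ and $\sigma$, may couple all entries, and may treat clients and features unequally. Property (i) applies to every loss that depends on $B$ through $\mathcal XB$, convex or not, and to every tuning rule. If such a program has a solution that is accurate in coefficients and fitted values, it also has one that is wrong for every client.

*Remark 3* (**One Cluster per Feature**). Suppose each row has $L$ equally likely levels and $\rho=1$. By Theorem 6(b), every convex regularizer needs $(1-1/L)J$ samples per client, even if it knows the levels. By Theorems 2 and 4, the range attains this threshold without knowing them. Convex fusion of the $L-2$ interior clusters therefore gains nothing.

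The proof of Theorem 6 uses three lemmas. The first turns one good direction into statements about $\mathcal X$.

**Lemma 8.** *Fix $a>0$ and $\delta\in(0,1/3)$, and let $D\gtrsim J$. Let $\mathcal H$ be a closed convex set depending only on $B^*$. Suppose that w.h.p. $\mathcal H$ contains a matrix $H$, possibly depending on $G$, with*
$$(1-\delta)a\sqrt J\le\|h_k\|\le a\sqrt J,\qquad g_k^Th_k\ge\sqrt D\,\|h_k\|\quad\text{for all }k.\tag{13}$$

*(a) If $n\le(1-\delta)^2D$, then w.h.p. $\mathcal X\mathcal H$ contains the $\|\cdot\|_{\max}$-ball of radius $\frac12a\delta\sqrt{JD}$ around $0$.*

*(b) If $n\ge D$ and $\sigma>0$, then w.h.p. every $U$ with $\|U-\mathcal E\|_{\rm sum}\le(1-3\delta)\sigma m\sqrt D$ satisfies*
$$\sup_{H\in\mathcal H}\langle U,\mathcal XH\rangle\ge\tfrac12a\delta^{3/2}\sigma m\sqrt{nJD}.$$

The second lemma describes the drifts that preserve a law. Let $\xi\sim\nu$ be independent of $g$. As $Z$ ranges over variables of law $\nu$ coupled with $(\xi,g)$, the functions $\mathbb E[Z\mid\xi,g]-\xi$ form a convex set containing $0$. Let $T_\nu\subset L^2(\xi,g)$ be the closed cone they generate, and let $T_\nu^\circ$ be its polar cone.

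**Lemma 9.** *If $s\in T_\nu^\circ$, there are closed intervals $\mathcal I_x$ such that $s\in\mathcal I_\xi$ a.s. and $\sup\mathcal I_x\le\inf\mathcal I_{x'}$ whenever $x<x'$.*

Both are proved in the Appendix. The third lemma is the core of the argument.

**Lemma 10.** *Let $\tilde h\in T_\nu$ and $\tau\ge0$, and let $Z_{\rm s}\sim\nu$ be coupled with $g$. Put $x_{\rm p}=\tilde h-\bar\rho\tau\xi$, $x_{\rm s}=\tau\mathbb E[Z_{\rm s}\mid g]$ and*
$$A=\mathbb E[gx_{\rm p}]+\bar\rho\,\mathbb E[gx_{\rm s}],\qquad N=\mathbb Ex_{\rm p}^2+\rho\bar\rho\,\mathbb Ex_{\rm s}^2 .$$
*If $A,N>0$, then $\nu$ has barrier $\chi_0$ for every $\chi_0\in(0,A^2/N]$.*

*Proof.* Fix $\chi<\chi_1<\chi_0$ and $\delta\in(0,1/3)$ with $(1-3\delta)^2\chi_1\ge\chi$, and let $D=\chi_1J$. By approximation in $L^2$, we may assume that
$$\tilde h=(\mathbb E[Z_{\rm p}\mid\xi,g]-\xi)/\eta$$
for some $Z_{\rm p}\sim\nu$ and $\eta>0$, while keeping $A,N>0$ and $A^2/N>\chi_1$. Replacing $Z_{\rm p}$ by $\xi$ with a suitable probability makes $\eta$ as small as we wish without changing $\tilde h$.

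*Step 1: a resampling with drift.* Independently for each row, let $I_j'$ be a fresh Bernoulli$(\rho_1)$ variable with probability $\eta\tau$, and let $I_j'=I_j$ otherwise. Using independent auxiliary randomness, draw $Z_{jk}$ as follows:

- if $I_j=1$, from the conditional law of $Z_{\rm p}$ given $(\xi_{jk},g_{jk})$;
- if $I_j=0$, from the conditional law of $Z_{\rm s}$ given $g_{jk}$.

Put $B'_{jk}=I_j'Z_{jk}$. Given $(I,I')$ the $Z_{jk}$ are i.i.d. with law $\nu$, so $B'\sim\Pi_\nu$.

Let $\mathcal F$ be generated by $(I,\xi,G)$. The drift $V=\mathbb E[B'\mid\mathcal F]-B^*$ has entries
$$V_{jk}=\eta I_j\{\tilde h-(1-\rho_1)\tau(\xi_{jk}+\eta\tilde h)\}+\eta(1-I_j)\rho_1x_{\rm s},$$
with the functions evaluated at $(\xi_{jk},g_{jk})$. Its columns $V_k$ satisfy
$$\mathbb E[g_k^TV_k]/J\to\eta(A+O(\eta)),\qquad\mathbb E\|V_k\|^2/J\to\eta^2(N+O(\eta)).$$
Because $b_k'$ and $b_k^*$ have the same law,
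$$\mathbb E[b_k^{*T}V_k]=-\tfrac12\mathbb E\|b_k'-b_k^*\|^2\le-\tfrac12\mathbb E\|V_k\|^2.$$

Each of $g_k^TV_k$, $\|V_k\|^2$ and $b_k^{*T}V_k$ is a sum over $j$ of independent terms bounded by $C(I_j+\rho_1)(1+|g_{jk}|)$. The $i$th absolute moments of these terms sum to at most $C^ii!\,J$. By Bernstein's inequality and $\log m=o(J)$, all three sums are within $o(J)$ of their means. Fixing $\eta$ small, we obtain constants $a_0>0$ and $\chi_2>\chi_1$ with
$$\|V_k\|=(a_0+o(1))\sqrt J,\qquad g_k^TV_k=(a_0\sqrt{\chi_2}+o(1))J,\qquad b_k^{*T}V_k\le(-a_0^2/2+o(1))J.\tag{14}$$

*Step 2: a low level set is close to a typical signal.* For $\kappa>0$, to be chosen later, let
$$f_\kappa(B)=\min\{f(M):\|M-B\|_{\max}\le\kappa\sqrt J\}.$$
Let $t\in(-\infty,\infty]$ be a $J^{-1/2}$-quantile of $f_\kappa(B^*)$, and let $K=\{f\le t\}$. This set is deterministic, nonempty, closed and convex. With probability at least $1-J^{-1/2}$ we have $f_\kappa(B^*)\ge t$, and then
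$$K\subset\{B:f(B)\le f(\hat B)\}\quad\text{for every accurate }\hat B.\tag{15}$$

Let $d(B)=\min_{M\in K}\|M-B\|_{\max}$. This function is convex, and its subgradients $S$ satisfy $\|S\|_{\rm sum}\le1$. Replacing row $j$ of $B^*$ by an independent copy lowers $d$ by at most $2\sum_k|S_{jk}|$, where $S\in\partial d(B^*)$. As in the proof of the convex Poincaré inequality [20, Ch. 3], the Efron–Stein and Minkowski inequalities give
$$\operatorname{Var}d(B^*)\le4\,\mathbb E\sum_j\Big(\sum_k|S_{jk}|\Big)^2\le4\,\mathbb E\|S\|_{\rm sum}^2\le4.$$
On the other hand, $d(B^*)\le\kappa\sqrt J$ whenever $f_\kappa(B^*)\le t$, which has probability at least $J^{-1/2}$. Chebyshev's inequality yields $\mathbb E\,d(B^*)\le\kappa\sqrt J+2J^{1/4}$. Since $B'$ has the same law as $B^*$,
$$\big\|(d(B')-\kappa\sqrt J)_+\big\|_{L^2}\le2+2J^{1/4}.\tag{16}$$
This bound does not depend on $f$.

*Step 3: the level set contains the drift.* Choose a nearest point $M\in K$ to $B'$, measurably in $B'$, and let $\Delta=M-B'$. By convexity $\mathbb E[M\mid\mathcal F]\in K$. With $\bar\Delta=\mathbb E[\Delta\mid\mathcal F]$, this says
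$$H:=V+\bar\Delta\in K-B^*.$$

We must control $g_k^T\bar\Delta_k$, and the Cauchy–Schwarz inequality alone is too weak when $p\gg J$. Splitting the rows according to $I'$ gives $\max_k|g_k^T\Delta_k|\le d(B')(\Lambda_1+\Lambda_2)$, where
$$\Lambda_1=\max_k\Big(\sum_jI_j'g_{jk}^2\Big)^{1/2},\qquad\Lambda_2=\max_k\Big|\sum_j(1-I_j')g_{jk}\Delta_{jk}\Big|\Big/d(B'),$$
with $0/0=0$. As $I'$ is independent of $G$, Gaussian concentration gives $\|(\Lambda_1-\sqrt J)_+\|_{L^2}=O(J^{1/4}+\sqrt{\log m})$.

The matrix $B'$, and hence $\Delta$, does not depend on the rows of $G$ with $I_j'=0$. Conditionally on everything else, $\Lambda_2$ is the largest absolute value of $m$ centered normals with variance at most one. So $\|\Lambda_2\|_{L^2}=O(\sqrt{\log m})$. Combining these bounds with (16),
$$\mathbb E(\|\Delta\|_{\max}-\kappa\sqrt J)_+=o(\sqrt J),\qquad\mathbb E\big(\max_k|g_k^T\Delta_k|-\kappa J\big)_+=o(J).$$
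Jensen's inequality transfers both bounds to $\bar\Delta$. Thus w.h.p. $\|\bar\Delta\|_{\max}\le2\kappa\sqrt J$ and $\max_k|g_k^T\bar\Delta_k|\le2\kappa J$.

For small $\kappa$, (14) now shows that w.h.p. $H$ satisfies (13) with $a=a_0+3\kappa$ and belongs to
$$\mathcal H=\{H\in K-B^*:\ b_k^{*T}h_k\le-a_0^2J/4\ \text{ for all }k\}.$$
We also take $\kappa<\min\{a_0^2/4,\ a_0\delta\sqrt{\chi_1}/2\}$. Since $\|b_k^*\|\le\sqrt J$ w.h.p., every member of $\mathcal H$ then has $\min_k\|h_k\|>\kappa\sqrt J$.

*Step 4: conclusion.* In case (i) of Definition IV.1, Lemma 8(a) provides $H\in\mathcal H$ with $\mathcal XH=\mathcal X(\hat B-B^*)$. By (15), $\tilde B=B^*+H$ has the required properties.

In case (ii), put $\hat H=\hat B-B^*$ and $U=\mathcal E-\mathcal X\hat H$, and suppose $\|\mathcal X\hat H\|_F^2<\sigma^2\chi Jm$. Then $\|U-\mathcal E\|_{\rm sum}\le(1-3\delta)\sigma m\sqrt D$, so Lemma 8(b) gives
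$$\sup_{H\in\mathcal H}\langle U,\mathcal XH\rangle\gtrsim\sigma mJ\sqrt n.$$
But (15) and the optimality of $\hat B$ give, for all $H\in\mathcal H$,
$$\langle U,\mathcal XH\rangle\le\langle U,\mathcal X\hat H\rangle\le\|\mathcal E\|_F\|\mathcal X\hat H\|_F\lesssim\sigma^2m\sqrt{nJ}.$$
These bounds are incompatible when $\sigma=o(\sqrt J)$. ∎

*Proof of Theorem 6.* (a) Take $c=c^*$, $\tau=c+v$ and $q_0=\max\{\alpha,q\}$. Then $c\le z_{q_0}\le z_\alpha$. By (3) and $\ell>\alpha\bar\rho v$,
$$\bar\rho vq_0\le\ell.\tag{17}$$
For $t\in(0,1)$ define
$$\psi(\gamma)=\frac{[\gamma]_c+v\operatorname{sgn}(\gamma)1\{|\gamma|>z_{q_0}\}}\tau,\qquad\psi_t(\gamma)=(1-t)\psi(\gamma)+t[\gamma/z_\alpha]_1 ,$$
with $\psi_t=\psi$ if $\alpha=1/2$. Let $\xi=\psi_t(\gamma)$ and let $\nu$ be its law. It has mass $\alpha$ at each of $\pm1$ and no other atoms.

*Personalized rows.* Let $\tilde h=h_{\rm p}+\bar\rho\tau\psi(\gamma)$, that is,
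$$\tilde h=\begin{cases}\min\{g+\bar\rho v,0\},&\gamma>z_\alpha,\\ g+\bar\rho v\operatorname{sgn}(\gamma)1\{|\gamma|>z_{q_0}\},&|\gamma|<z_\alpha,\\ \max\{g-\bar\rho v,0\},&\gamma<-z_\alpha.\end{cases}$$
This is a function of $(\xi,g)$. We claim that $\tilde h\in T_\nu$.

Let $s\in T_\nu^\circ$, and put $s_+=\inf\mathcal I_1$ and $s_-=\sup\mathcal I_{-1}$ in the notation of Lemma 9. Then $s_-\le s_+$. Only countably many of the intervals are nondegenerate. So on $\{|\gamma|<z_\alpha\}$, the variable $s$ is a.s. a function of $\xi$ with values in $[s_-,s_+]$, and the term $g$ contributes nothing to $\mathbb E[s\tilde h]$ there. On $\{\gamma>z_\alpha\}$ we have $s\ge s_+$, $\tilde h\le0$ and $\mathbb E[\tilde h;\gamma>z_\alpha]=\alpha\bar\rho v-\ell$. Therefore
$$\mathbb E[s\tilde h;\gamma>0]\le s_+(\alpha\bar\rho v-\ell)+s_+\bar\rho v(q_0-\alpha)=s_+(\bar\rho vq_0-\ell).$$
Adding the symmetric bound for $\gamma<0$ and using (17),
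$$\mathbb E[s\tilde h]\le(s_+-s_-)(\bar\rho vq_0-\ell)\le0.$$
The bipolar theorem proves the claim.

*Shared rows.* The variable inside the conditional expectation in (6) is Gaussian on $(-c,c)$, has mass $q$ at each of $\pm\tau$, and has its remaining mass split equally between $\pm c$. If $q_0=q$, this is the law of $\tau\psi(\gamma)$. Otherwise $c=0$, and we move mass $q_0-q$ from $0$ to each of $\pm\tau$ using independent symmetric randomness. This does not change the conditional mean given $g$. In both cases there is a standard normal $\gamma'$, coupled with $g$, such that $\tau\mathbb E[\psi(\gamma')\mid g]=h_{\rm s}$. Take $Z_{\rm s}=\psi_t(\gamma')$.

As $t\to0$, the functions $x_{\rm p},x_{\rm s}$ of Lemma 10 converge uniformly to $h_{\rm p},h_{\rm s}$. By Lemma 1, both $A$ and $N$ tend to $\chi^*$. Lemma 10 then proves (a).

(b) Take $\tau=0$ and let $\tilde h$ be the projection of $g$ onto $T_\nu$. By Moreau's decomposition, $A=N=\mathbb E(g-s)^2$ for some $s\in T_\nu^\circ$.

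Put $\Psi_2(t)=\mathbb E(g-t)_+^2$, so that $\Psi_2(0)=1/2$. Let $\Gamma$ be the symmetric atomless probability law with $\Gamma(t,\infty)=\Psi_2(t)$ for $t\ge0$. Since $\Psi_2(t)+\Psi_2(-t)=1+t^2$, we have $\Psi_2(t)\ge\Gamma(t,\infty)$ for all real $t$. For an interval $\mathcal I$ with endpoints $t_1\le t_2$, this gives
$$\mathbb E\operatorname{dist}^2(g,\mathcal I)=\Psi_2(t_2)+\Psi_2(-t_1)\ge1-\Gamma(\mathcal I).$$
The intervals of Lemma 9 have disjoint interiors. Hence
$$\mathbb E(g-s)^2\ge1-\sum_x\nu(\{x\})\,\Gamma(\mathcal I_x)\ge1-\mu,$$
and Lemma 10 applies. ∎

### C. Comparison of Penalties

The next theorem shows that $\chi_{\mathcal R}J$ is the exact threshold of the range. With Theorem 2, the range therefore has the optimal threshold if and only if $c^*=0$. The theorem also covers the two main competitors considered in [1].

**Theorem 11.** *Fix $\varepsilon>0$ and suppose that exactly $J$ rows are personalized. In each case below, w.h.p. $B^*$ is not a solution of (9).*

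*(i) $f=\sum_j\mathcal R(\beta_j)$, each personalized law has mass exactly $\alpha$ at both extremes, and $n\le(1-\varepsilon)\chi_{\mathcal R}J$.*

*(ii) $f=\sum_j\min_t\|\beta_j-t\mathbf 1\|$, the personalized entries are uniform random signs, and $n\le(1-\varepsilon)(2-\rho)J$.*

*(iii) $f=\sum_j\sum_{k<k'}P(|\beta_{jk}-\beta_{jk'}|)$ with $P:[0,\infty)\to\mathbb R$ convex and strictly increasing, the personalized entries are uniform random signs, $\rho=0$, and $n\le(\frac12-\varepsilon)J\log(p/J)$.*

The constant $2-\rho$ agrees with the large-block limit for block soft thresholding in [21]. By Theorem 2(iii), $\Omega_{c^*}$ improves on it for every $\alpha>0$.

It is noted in [1] that pairwise penalties lacked a guarantee matching (1); see [22] for later error bounds on pairwise fusion. Part (iii) shows that their convex, unweighted versions lose an unbounded factor in sample size, even for perfectly balanced two-level rows.

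## V. Computation

The normal-score term does not raise the order of the computational cost. Write $\Omega_c(\beta)=\sum_i\tilde w_i\beta_{(i)}$, where $\tilde w_1=w_1-m\ell$, $\tilde w_m=w_m+m\ell$, and $\tilde w_i=w_i$ otherwise.

By permutation invariance, the minimizer of $\frac12\|y-\beta\|^2+t\,\Omega_c(\beta)$ is ordered like $y$. The penalty is linear on the cone of vectors with that order. So the sorted minimizer is the isotonic regression of $(y_{(i)}-t\tilde w_i)_i$, much as for SLOPE [16]. One sort and one pass of pool-adjacent-violators cost $O(m\log m)$ per row. The federated proximal algorithms of [1] can use this server step with the same communication per round.

## VI. Summary

Under Gaussian designs, a single constant $\chi^*$ determines both the sample threshold and the worst-case prediction error of convex regularization for polar clustering. The range attains it exactly when $c^*=0$. Otherwise a clipped normal-score term closes the gap.

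The results are asymptotic and assume isotropic designs, equal sample sizes and independent coefficients. The lower bounds ask for accuracy at every client and concern regularizers fixed before the data are seen. They do not apply to nonconvex penalties or to data-driven reweighting, which may do better. When $c^*>0$, the optimal penalty depends on $\alpha$ and $\rho$, and we have not addressed adaptation to them.

## Appendix: More Technical Details

### A.1 Proof of Lemma 1

Gaussian integration by parts gives $\mathbb E[gr]=2\alpha\Phi(\bar\rho v)$ and $\mathbb E(g[g]_c)=2\Phi(c)-1$. Also $\mathbb E[|g|;|g|>t]=2\varphi(t)$ for $t\ge0$. Hence $\mathbb E[gh_{\rm p}]+\bar\rho\,\mathbb E[gh_{\rm s}]=\chi(c)$.

We have $r(g-r)=-\bar\rho v|r|$, and $r[\gamma]_c=c|r|$ because $c\le z_\alpha$. Using these identities and (7),
$$\begin{aligned}\mathbb E[(g-h_{\rm p})h_{\rm p}]&=-\bar\rho^2\,\mathbb E[g]_c^2-4\bar\rho c\ell-2\bar\rho v\ell,\\ \mathbb E[(g-\rho h_{\rm s})h_{\rm s}]&=\bar\rho\,\mathbb E[g]_c^2+2\bar\rho cvq+2(c+v)\ell.\end{aligned}$$
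The first line plus $\bar\rho$ times the second equals $2\bar\rho c(\bar\rho vq-\ell)$. This vanishes for $c\in\{0,c^*\}$. ∎

### A.2 Proof of Theorem 2

(i) Let unprimed quantities refer to $c=c^*$ and primed ones to $c=0$. Put $\tau=c+v$, and use the semi-inner product
$$(h,h')=\mathbb E[h_{\rm p}h_{\rm p}']+\rho\bar\rho\,\mathbb E[h_{\rm s}h_{\rm s}'].$$
We have $\pm h_{\rm p}\le-\bar\rho\tau$ when $\pm\gamma>z_\alpha$. Also $|h_{\rm s}|\le\tau$ and $\mathbb E|g-\rho h_{\rm s}'|=2\ell'$. By Lemma 1,
$$(h,h')=\chi^*-\mathbb E[r'h_{\rm p}]-\bar\rho\,\mathbb E[(g-\rho h_{\rm s}')h_{\rm s}]\ge\chi^*+2\ell'\bar\rho\tau-2\ell'\bar\rho\tau=\chi^*.$$
Consequently
$$\chi_{\mathcal R}-\chi^*\ge(h-h',h-h')\ge\bar\rho^2\,\mathbb E\big([\gamma]_{c^*}^2;|\gamma|<z_\alpha\big),$$
which is positive when $c^*>0$.

(ii) For $\rho=1$, the second form of (3) always holds, and (5) gives $1-\alpha$.

Now let $\rho<1$, $c=0$, $v_0=2\Psi(0)$ and $\alpha\ge\alpha_0$. If $v\le v_0$, then $vq\le v/2\le\Psi(0)$. If $v>v_0$, then
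$$\ell=\alpha\bar\rho\,\mathbb E(g/\bar\rho+v)_+>\alpha_0\bar\rho\,\mathbb E(g+v_0)_+=\bar\rho\Psi(0),$$
so $\rho vq=\Psi(0)-\ell<\rho\Psi(0)$. In both cases (3) holds.

For $\rho=0$, condition (3) at $c=0$ reads $v\le v_0$. By (2) this is equivalent to $\alpha\ge\alpha_0$.

(iii) The function $\Psi$ is log-concave, so $\bar\Phi/\Psi$ is nondecreasing and $\varphi\Psi\le\bar\Phi^2$. Let $c=c^*$. If $\rho=0$, (3) gives $v\varphi(c)\le\bar\Phi(c)$. If $\rho>0$, it gives $\Psi(c+\rho v)\ge\bar\rho\Psi(c)$, and hence $\bar\Phi(c+\rho v)\ge\bar\rho\bar\Phi(c)$. Either way,
$$v\int_0^1\varphi(c+\rho vs)\,ds\le\bar\Phi(c).$$
The expression in braces in (5) is thus at most $1$, while $\Phi(\bar\rho v)\ge1/2$. ∎

### A.3 Proof of Lemma 3

Gordon's inequality [17] implies the following. Let $(W_{ij})$ and $(W'_{ij})$ be finite Gaussian arrays with equal means. Suppose $\operatorname{Cov}(W_{ij},W_{i'j'})\ge\operatorname{Cov}(W'_{ij},W'_{i'j'})$, with equality whenever $i=i'$. Then $\min_i\max_jW_{ij}$ stochastically dominates $\min_i\max_jW'_{ij}$. By passing to finite nets, the same holds for continuous processes on compact sets.

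Let $\zeta_k$ be independent standard normals and put
$$\tilde{\mathsf P}=\mathsf P+\sum_k(\zeta_k-2\sqrt{\log m})\|u_k\|\|h_k\|.$$
The processes $\tilde{\mathsf P}$ and $\mathsf A$ have equal means. Their covariances at $(H,U)$ and $(H',U')$ differ by
$$\sum_k\big(\|u_k\|\|u_k'\|-u_k^Tu_k'\big)\big(\|h_k\|\|h_k'\|-h_k^Th_k'\big)\ge0,$$
which vanishes if $H=H'$ or $U=U'$. So Gordon's inequality applies in both orders. Finally, $\tilde{\mathsf P}\le\mathsf P$ everywhere with probability at least $1-1/m$. ∎

### A.4 Proof of Lemma 5

Choose a set $\mathcal J$ of exactly $J$ rows that contains all personalized ones. For $j\in\mathcal J$ write $B^*_{jk}=Q_j(\Phi(\gamma_{jk}))$, where $Q_j$ is the quantile function of $\nu_j$ and the $\gamma_{jk}$ are i.i.d. standard normal. Define
$$\begin{aligned}j\in\mathcal J:&\quad a^\pm_{jk}=1\{\pm\gamma_{jk}>z_\alpha\}(\bar\rho v\pm g_{jk})_+,&x_{jk}&=\gamma_{jk};\\ j\notin\mathcal J:&\quad a^\pm_{jk}=(\pm g_{jk}-c-\rho v)_+,&x_{jk}&=g_{jk}.\end{aligned}$$
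By (2), every $a^\pm_{jk}$ has mean $\ell$. Since $\log p=o(m)$, w.h.p. all row averages $\bar a_j^\pm$ exceed $\ell/2$. Let $\pi_j(k)$ be the rank of $x_{jk}$ in its row, and set
$$S_{jk}=\ell\Big(\frac{a^+_{jk}}{\bar a_j^+}-\frac{a^-_{jk}}{\bar a_j^-}\Big)+w_{\pi_j(k)},\qquad S^0_{jk}=a^+_{jk}-a^-_{jk}+\bar\rho[x_{jk}]_c.$$
In row $j$, the first term of $S$ is $m\ell$ times a difference of two probability vectors, supported on the maximizers and on the minimizers of $\beta_j^*$. Moreover, $\beta_j^*$ is nondecreasing along the ranking $\pi_j$. Hence $S\in\partial f(B^*)$.

By (6) and (7), the entries of $G-S^0$ are independent copies of $h_{\rm p}$ on $\mathcal J$ and of $\rho h_{\rm s}$ off $\mathcal J$. The latter vanish if $\rho=0$, and $p\asymp J$ otherwise. Bernstein's inequality and Lemma 1 give $\|g_k-s_k^0\|^2=\chi J+o(J)$.

It remains to bound $S-S^0$. Let $d_j$ be the Kolmogorov distance between $\Phi$ and the empirical law of $(x_{jk})_k$, and let
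$$\zeta_j=\min\big\{1,\ |\bar a_j^+-\ell|+|\bar a_j^--\ell|+d_j+1/m\big\}.$$
The function $[\Phi^{-1}(\cdot)]_c$ is bounded and Lipschitz. So on the event above, $(S_{jk}-S^0_{jk})^2\le C\zeta_j^2(1+g_{jk}^2)$.

The Dvoretzky–Kiefer–Wolfowitz inequality and the fourth-moment bound for averages give $\mathbb E\zeta_j^4\le C/m^2$. Use $e^{\zeta^2y}\le1+\zeta^2e^y$ for $\zeta\in[0,1]$, and then the Cauchy–Schwarz inequality, to get
$$\mathbb E\exp\{\zeta_j^2(1+g_{jk}^2)/8\}\le1+C/m.$$
The rows are independent. By (8), for every $t>0$,
$$\mathbb P\Big(\max_k\sum_j\zeta_j^2(1+g_{jk}^2)>tJ\Big)\le m\exp(Cp/m-tJ/8)\to0.$$
Thus $\|S-S^0\|_{\max}=o(\sqrt J)$. None of these estimates depends on the laws $\nu_j$. ∎

### A.5 Proof of Corollary 7

Take $\nu$ from Theorem 6(a), with $(1-\varepsilon)\chi^*<\chi<\chi_0<\chi^*$. Given any $I$ with $\sum_jI_j\le J$, the law $\Pi_\nu$ and all its rescalings belong to $\mathcal P(\alpha,J)$. So an event that holds w.h.p. under a rescaled $\Pi_\nu$ also holds w.h.p. along some sequence in the class.

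For (i), apply Definition IV.1(i) with $\hat B=B^*$.

For (ii), multiply the signal by a number $L$ so large that $\sigma/L=o(\sqrt J)$ and $R/L\le\kappa\sqrt J$. After division by $L$, the estimator is w.h.p. accurate, and it minimizes the residual over its own level set of $f(L\,\cdot)$. Apply Definition IV.1(ii) with noise level $\sigma/L$, and scale back. ∎

### A.6 Proof of Lemma 8

Intersect $\mathcal H$ with $\{\|H\|_{\max}\le a\sqrt J\}$ to make it compact. We use Lemma 3 with $F=0$ and the minimum over $U$. For the matrix in (13),
$$\mathsf A(H,U)\ge\sum_k\|h_k\|\big\{(\sqrt D-2\sqrt{\log m})\|u_k\|+e_k^Tu_k\big\}.\tag{18}$$

(a) Take $\mathcal U=\{\|U\|_{\rm sum}=1\}$. Since $\|e_k\|\le\sqrt n+o(\sqrt J)$, the right side of (18) is at least
$$(1-\delta)a\sqrt J\,\big(\delta\sqrt D-o(\sqrt J)\big)\ge\tfrac12a\delta\sqrt{JD}.$$
So w.h.p. the support function of the compact convex set $\mathcal X\mathcal H$ is at least $\frac12a\delta\sqrt{JD}\,\|U\|_{\rm sum}$. This is the claim.

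(b) Let $\mathcal U$ be the stated ball around $\mathcal E$. Define $\theta\in(0,\pi/2)$ by $\sqrt n\sin\theta=(1-\delta)\sqrt D$, so that $\cos\theta\ge\sqrt\delta$. By (11), the expression in braces in (18) is w.h.p. at least $\sqrt n(\sin\theta\,\|u_k\|+u_k^To_k')$. Since $\|u_k\|\ge u_k^T(\cos\theta\,o_k-\sin\theta\,o_k')$, this is at least
$$\sqrt n\cos\theta\ u_k^T(\sin\theta\,o_k+\cos\theta\,o_k')\ge\sqrt n\cos\theta\,\big\{(1-\delta)\sigma\sqrt D-\|u_k-\epsilon_k\|-o(\sigma\sqrt J)\big\}.$$
Multiplying by $\|h_k\|$ and summing over $k$,
$$\mathsf A(H,U)\ge a\sigma m\sqrt{nJD}\,\cos\theta\,\big\{(1-\delta)^2-(1-3\delta)-o(1)\big\}\ge\tfrac12a\delta^{3/2}\sigma m\sqrt{nJD}.$$
Lemma 3 completes the proof. ∎

### A.7 Proof of Lemma 9

We use the swapping argument from optimal transport. Let $(\xi',s')$ be an independent copy of $(\xi,s)$, and let $\mathcal A=\{(s-s')(\xi-\xi')<0\}$. Put $Z=\xi'$ on $\mathcal A$ and $Z=\xi$ otherwise. The event $\mathcal A$ is symmetric in the two copies, so $Z\sim\nu$. Since $s\in T_\nu^\circ$,
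$$0\ge\mathbb E[s(Z-\xi)]=-\tfrac12\mathbb E[(s-s')(\xi-\xi');\mathcal A].$$
Hence $\mathbb P(\mathcal A)=0$. Any two points $(x,y)$ and $(x',y')$ in the support of $(\xi,s)$ therefore satisfy $(x-x')(y-y')\ge0$. Take $\mathcal I_x$ to be the closed convex hull of the section of this support at $x$. ∎

### A.8 Proof of Theorem 11

Let $\mathcal H=\{H:f'(B^*;H)\le0\}$, a closed convex cone. If Lemma 8(a) applies to it, then $\mathcal X\mathcal H$ is the whole space. We can then choose $H\in\mathcal H$ with $\mathcal XH=\mathcal XB^*$. The direction $H-B^*$ is feasible for (9), and
$$f'(B^*;H-B^*)\le f'(B^*;-B^*)\le f(0)-f(B^*)<0.$$
So it suffices to exhibit a member of $\mathcal H$ satisfying (13), with $D$ arbitrarily close in ratio to the claimed threshold. All column sums below concentrate by Bernstein's inequality. Let $\rho'=\bar\rho J/(p-J)$ if $\rho<1$, and $\rho'=0$ if $\rho=1$.

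(i) Use the variables $\gamma_{jk}$ of A.4 and take $c=0$. Let $H$ have entries $h_{\rm p}(\gamma_{jk},g_{jk})$ on personalized rows and $\rho'h_{\rm s}(g_{jk})$ on shared rows. W.h.p. the maximizers and minimizers of each personalized row are exactly the clients with $\pm\gamma_{jk}>z_\alpha$. Such a row contributes at most $-2\bar\rho v$ to $f'(B^*;H)$, and a shared row at most $2\rho'v$. So $H\in\mathcal H$. By Lemma 1, both $g_k^Th_k$ and $\|h_k\|^2$ equal $(\chi_{\mathcal R}+o(1))J$.

(ii) For small $t>0$, use the entries $g_{jk}-(\bar\rho+t)B^*_{jk}$ on personalized rows and $\rho'g_{jk}$ on shared rows. The personalized rows contribute $(-\bar\rho-t+o(1))J\sqrt m$ to $f'(B^*;H)$, and the shared rows contribute $(\bar\rho+o(1))J\sqrt m$. So $H\in\mathcal H$ w.h.p. Moreover,
$$g_k^Th_k=(2-\rho+o(1))J,\qquad\|h_k\|^2=\big(1+(\bar\rho+t)^2+\rho\bar\rho+o(1)\big)J.$$
The last constant tends to $2-\rho$ as $t\to0$.

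(iii) For small $t>0$, choose $z$ with $2(p-J)\bar\Phi(z)=(1-t)J/(2t)$. Then $z^2\sim2\log(p/J)$. Use the entries $-B^*_{jk}$ on personalized rows and $t\operatorname{sgn}(g_{jk})1\{|g_{jk}|>z\}$ on shared rows.

The personalized rows contain $(1+o(1))Jm^2/4$ pairs of opposite signs, each contributing $-2P'(2-)$ to $f'(B^*;H)$. The shared rows contribute at most
$$P'(0+)\,m\sum_{j\text{ shared}}\sum_k|H_{jk}|=P'(0+)\,(1-t+o(1))\,Jm^2/2.$$
Since $P'(0+)\le P'(2-)$, we have $H\in\mathcal H$ w.h.p. Finally,
$$g_k^Th_k\ge(1-t-o(1))\,zJ/2,\qquad\|h_k\|^2=\big(1+t(1-t)/2+o(1)\big)J.$$
Thus (13) holds with $D=(\frac12-O(t))J\log(p/J)$. ∎

## References

[1] Y. She, Z. Hu, and Y. Sun, "Range penalization: Theoretical insights with applications in federated learning," arXiv:2606.10916, 2026.

[2] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, 2011.

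[3] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, 2010.

[4] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," *European J. Oper. Res.*, 2011.

[5] A. Aïssa-El-Bey, D. Pastor, S. M. Aziz Sbaï, and Y. Fadlallah, "Sparsity-based recovery of finite alphabet solutions to underdetermined linear systems," *IEEE Trans. Inf. Theory*, 2015.

[6] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," arXiv:1609.09450.

[7] S. Negahban and M. J. Wainwright, "Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization," *IEEE Trans. Inf. Theory*, 2011.

[8] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

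[9] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[10] H. Hu and Y. M. Lu, "Asymptotics and optimal designs of SLOPE for sparse linear regression," arXiv:1903.11582.

[11] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[12] M. Stojnic, "Various thresholds for $\ell_1$-optimization in compressed sensing," arXiv:0907.3666.

[13] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[14] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[15] S. Oymak, C. Thrampoulidis, and B. Hassibi, "The squared-error of generalized LASSO: A precise analysis," *Proc. Allerton Conf.*, 2013.

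[16] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE—Adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, 2015.

[17] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[18] O. Dhifallah and Y. M. Lu, "On the inherent regularization effects of noise injection during training," *Proc. ICML*, 2021.

[19] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

[22] X. Li and Z. Li, "Multitask regression with pairwise fusion," arXiv:2609.27280, 2026.
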